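\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ov}{ov}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title[Sparse Multiway Symmetric Sets]{The Exact Approximation Exponent for
Minimization Over Sparse Multiway Symmetric Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 90C60; Secondary 90C26, 90C27, 05C65}
\keywords{Cardinality-constrained optimization, symmetric sets, oracle
complexity, approximation ratio, isomorphic subhypergraphs}

\begin{abstract}
Zero-coordinatewise methods for sparse optimization assume a convex constraint
set that is invariant under all coordinate permutations. One restricted convex
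subproblem then gives an exact sparse projection. We determine what remains
when the variable is an array of fixed order $d$ and the set is invariant only
under sign changes and separate permutations of the $d$ indices. For sparsity
$s$, smooth strongly convex objectives of bounded condition number, and arrays
with sides at least $s^{2/(d+1)}$, the best approximation ratio for the
objective decrease that polynomially many (in $s$) convex subproblems can
guarantee is $s^{(d-1)/(d+1)}$, up to powers of $\log s$. For matrices this is
$s^{1/3}$. Polylogarithmically many subproblems attain the ratio; the time
spent choosing them is not counted. For $d\ge2$, a ratio $\alpha$ that is
smaller by a sufficient polylogarithmic factor requires $2^{\Omega(s/\alpha)}$
subproblems, even with randomization and an identity Hessian. On sufficiently
large arrays, no polynomial relaxation of the sparsity level improves the
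exponent. The upper bound rests on a new theorem about common subhypergraphs,
which also shows that the exponent in the Erd\H{o}s--Pach--Pyber problem on
edge-disjoint isomorphic subhypergraphs is $2/(d+1)$ for every uniformity $d$.
\end{abstract}

\maketitle

\section{Introduction}

A cardinality constraint turns a convex problem into a search over supports,
and symmetry of the other constraints is a main tool for shortening that
search. The {\tt RZCW-PSS} method of Kimiaei, Shabani, and Breu\ss\
\cite{KSB} uses symmetry twice: to project trial points onto the sparse
feasible set, and to select the super support in the zero-coordinatewise (ZCW)
test. Its authors point out that their analysis depends on this assumption,
and they leave less symmetric sets to future work. We measure how far any such
extension can go for matrices and tensors whose rows, columns, and further
slices are exchangeable, although their individual entries are not.

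\subsection{Problem Formulation}

Fix $d\ge1$, let $X:=[m_1]\times\dots\times[m_d]$, and let $1\le s\le n:=|X|$.
The elements of $X$ are called cells. We study
\begin{equation}\label{eq:P}
 \min_{x\in C\cap C_s}f(x),\qquad C_s:=\{x\in\R^X:\|x\|_0\le s\},
\end{equation}
where $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and
$\kappa:=L/\mu$. The case $f(x)=\frac12\|x-z\|^2$ is sparse projection.

\head{Assumptions on the constraint set.}
The group $G:=\mathfrak S_{m_1}\times\dots\times\mathfrak S_{m_d}$ acts on
cells by $\pi e:=(\pi_1(e_1),\dots,\pi_d(e_d))$, and hence on $\R^X$. A
nonempty closed convex set $C$ is \emph{$d$-way symmetric} if it is
$G$-invariant. It is of \emph{type 2} if it is also invariant under
componentwise sign changes, and \emph{nonnegative} if $C\subseteq\R^X_+$. For
$d=1$ these are the two classes treated in \cite{KSB}. Type-2 examples for
$d=2$ are the matrices with a common $\ell_1$ budget on every row and another
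on every column, and the unit ball of the sum of the row and column group-lasso
norms.

\head{Solution quality.}
Whenever $0\in C$, put
\[
 \Delta(x):=f(0)-f(x),\qquad \Delta^*:=\max_{x\in C\cap C_s}\Delta(x).
\]
A point $x\in C\cap C_s$ has \emph{ratio} $\alpha$ if
$\Delta(x)\ge\Delta^*/\alpha$. In terms of the objective-quality measure of
\cite{KSB}, taken with initial point $0$ and the true optimum, this means
$q_{\rm sol}\le1-1/\alpha$.

\subsection{Related Works}

Two bodies of work are relevant, one from sparse optimization and one from
extremal combinatorics.

\subsubsection{Sparse Optimization with Convex Constraints}

\mbox{}

\head{Fully symmetric sets.}
Beck and Hallak \cite{BH} introduced ZCW stationarity. They proved that, for
both classes with $d=1$, sorting identifies a super support of a sparse
projection. Thus one restricted subproblem gives ratio $1$ when $\kappa=1$. Lu
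\cite{Lu} built a nonmonotone projected gradient method on this rule, and
Eberhard and Roshchina \cite{ER} interpreted it through reflection groups. The
method of \cite{KSB} adds a reservoir of feasible points and randomized support
injections.

\head{Other constraint sets and lower bounds.}
De Vazelhes, Yuan, and Gu \cite{VYG} treat support-preserving sets, which
include sign-invariant convex sets, and trade sparsity relaxation against
suboptimality. Our ratio is analogous to the head approximation of Hegde,
Indyk, and Schmidt \cite{HIS}. Lin, Mirrokni, and Woodruff \cite{LMW} prove a
conditional lower bound for sparse least squares that is driven by the
condition number. Our lower bounds are unconditional oracle bounds with
$\kappa=1$, so their difficulty comes entirely from $C$. Hiding a random set is
a standard device for value oracles; see, e.g., \cite{MSV}. Here the set must be
hidden from arbitrary convex minimization over $C$.

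\subsubsection{Isomorphic Subhypergraphs}

Erd\H{o}s, Pach, and Pyber \cite{EPP} studied the largest number $\iota_d(M)$
such that every $d$-uniform hypergraph with $M$ edges contains two
edge-disjoint isomorphic subhypergraphs with $\iota_d(M)$ edges each. They
showed by a random construction that $\iota_d(M)$ is at most $M^{2/(d+1)}$ up
to a logarithmic factor, and they matched this exponent for $d=2$. It was
matched for $d=3$ by Gould and R\"odl \cite{GR}, and for $d=4,5,6$ by Horn,
Koubek, and R\"odl \cite{HKR}. Lee, Loh, and Sudakov \cite{LLS} found the exact
order for graphs. We know of no earlier proof of the exponent for $d\ge7$.

We borrow two ideas from this literature. The hard instances are random
hypergraphs with about $s^{2/(d+1)}$ vertices. Common subhypergraphs are found
by matching vertices at random or by using vertices only once. Our new
ingredient is a rule that combines these two ways of matching for every $d$.

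\subsection{Our Contribution}

Throughout, $d$ is fixed, logarithms are binary, and
\[
 \gamma:=\frac{d-1}{d+1},\qquad \ell:=1+\lfloor\log s\rfloor,\qquad
 v:=\lceil s^{2/(d+1)}\rceil .
\]
Cost is the number of convex subproblems solved over $C$, as defined in
Section~\ref{sec:pre}. Other computation is not counted. Results
\textbf{(i)}--\textbf{(iii)} concern type-2 $d$-way symmetric sets.

\head{(i) An Upper Bound.}
A list of $\ell^{O(1)}$ supports, chosen without knowledge of $C$, gives ratio
$\kappa s^\gamma\ell^{O(1)}$ (Theorem~\ref{thm:upper}).

\head{(ii) A Matching Lower Bound.}
Let $d\ge2$ and $m_i\ge v$ for all $i$. Every ratio
$\alpha\le s^\gamma/(80d\ell)$ requires $2^{\Omega(s/\alpha)}$ subproblems,
already for sparse projection (Theorem~\ref{thm:lower}). For sparse projection
$n^{\lceil s/\alpha\rceil}$ subproblems suffice, so the logarithm of the cost
is determined within a factor $O(\log n)$ in this whole range.

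\head{(iii) Sparsity Relaxation.}
Let $d\ge2$, and allow the output $s'\ge s$ nonzeros. If all $m_i\ge2vs'$, the
ratio is still $\Omega(s^\gamma/\log s')$ unless $2^{\Omega(s^{1/d})}$
subproblems are solved (Theorem~\ref{thm:relax}).

\head{(iv) Nonnegative Sets.}
The two classes of \cite{KSB} behave differently once $d\ge2$. On nonnegative
sets containing $0$, with $s$ large and all $m_i\ge v$, every finite ratio
requires $2^{\Omega(s)}$ subproblems (Theorem~\ref{thm:nonneg}).

\head{(v) Isomorphic Subhypergraphs.}
For every $d\ge2$ we have $\iota_d(M)\ge M^{2/(d+1)}/(\log M)^{O(1)}$
(Corollary~\ref{cor:EPP}). This matches the exponent of the construction in
\cite{EPP}.

\section{Preliminaries}\label{sec:pre}

We write $I_1(x)$ for the support of $x$ and $\one_T$ for the indicator vector
of $T\subseteq X$. A type-2 set is \emph{solid}: if $x\in C$ and $|y|\le|x|$
componentwise, then $y\in C$, since $y$ is a convex combination of sign changes
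of $x$.

\subsection{Restricted Solves}

A method knows $X$, $s$, and $f$ completely, and it accesses $C$ through
\emph{restricted solves}. In one solve it names a set $S\subseteq X$ of any
size and a convex function $\phi:\R^X\to\R$. It receives the least-norm
solution of
\begin{equation}\label{eq:solve}
 \min\{\phi(x):x\in C,\ I_1(x)\subseteq S\},
\end{equation}
or a report that no solution exists. This covers the restricted ZCW subproblems
of \cite{KSB}. It also covers projection onto $C$, and therefore membership and
separation. Methods may be adaptive and randomized.

\subsection{Overlaps and Profiles}

The \emph{overlap} of $T,T'\subseteq X$ is
\[
 \ov(T,T'):=\max_{\pi\in G}|\pi T\cap T'|.
\]
For $K\subseteq[d]$, write $e_K:=(e_i)_{i\in K}$ and $T_K:=\{e_K:e\in T\}$. The
\emph{$K$-fibre} of $e\in T$ is $\{h\in T:h_K=e_K\}$. We abbreviate
$K\cup\{i\}$ by $K+i$.

Let $1\le|T|\le s$. Label each $e\in T$ by $(D_K(e))_{K\subseteq[d]}$, where
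$D_K(e)$ is the size of its $K$-fibre rounded down to a power of two. The
\emph{profile} of $T$ is the most frequent label, with ties broken
lexicographically. There are at most $\ell^{2^d}$ profiles.

\section{The Profile Reservoir Search Method}

The method that attains the upper bound keeps a reservoir of supports. It
groups the cells by the size of the gradient and stores one support for each
profile that occurs in each group.

\head{Algorithm 1 ({\tt PRS}, Profile Reservoir Search).}
\begin{itemize}
\item[\bf S0] Put $z:=-\nabla f(0)/L$. If $z=0$, return $0$. Otherwise choose a
 cell $e^*$ with $|z_{e^*}|=\zeta:=\|z\|_\infty$, and set
 $\mathcal R:=\{\{e^*\}\}$.
\item[\bf S1] For $0\le j<\ell$, let
 $A_j:=\{e:2^{-j-1}\zeta<|z_e|\le2^{-j}\zeta\}$.
\item[\bf S2] For each $j$ and each profile that occurs among the nonempty
 subsets of $A_j$ with at most $s$ cells, insert into $\mathcal R$ one such
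 subset with that profile.
\item[\bf S3] Solve \eqref{eq:solve} with $\phi=f$ for every
 $S\in\mathcal R$, and return the best solution.
\end{itemize}

Only Step~\textbf{S3} accesses $C$, and it makes at most $\ell^{2^d+1}+1$
solves. Step~\textbf{S2} is a finite computation on $z$. We do not claim that it
can be done in polynomial time.

\section{Approximation Ratio and Complexity}

The upper bound is proved first. Lemma~\ref{lem:core} extracts a nearly regular
part of a support, and Lemma~\ref{lem:palette} decides how each of the $d$
indices is to be matched. Theorem~\ref{thm:overlap} then shows that equal
profiles force a large overlap, which gives Theorem~\ref{thm:upper}. For the
lower bounds, Lemma~\ref{lem:hide} hides a polytope from restricted solves, and
Proposition~\ref{prop:hide} reduces the type-2 case to a tail estimate for
overlaps.

\subsection{Upper Bound Analysis}

\subsubsection{Structural Properties of Supports}

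Fix a profile $(D_K)$ and define
\[
 \sigma:=D_\emptyset,\qquad N_K:=\sigma/D_K,\qquad t:=\sigma^{2/(d+1)}.
\]
Then $1=N_\emptyset\le N_H\le N_K\le N_{[d]}=\sigma$ for $H\subseteq K$. A set
$T$ with this profile satisfies $\sigma\le|T|<2\sigma$. We also use the
polylogarithmic quantities
\[
 \lambda:=2^{d+2}\ell^{2^d},\qquad \Lambda:=d\,2^{d+3}\lambda^2,\qquad
 \Gamma:=(2\Lambda^d)^d .
\]

\begin{lem}[Regular core]\label{lem:core}
Every $T$ with profile $(D_K)$ has a subset $U$ with $|U|\ge\sigma/\lambda$
such that, for all $H\subseteq K\subseteq[d]$, each element of $U_H$ has at
most $\lambda N_K/N_H$ extensions in $U_K$.
\end{lem}

\begin{proof}
This is the usual dyadic pruning argument. Start with the cells whose label is
$(D_K)$. There are at least $|T|/\ell^{2^d}$ of them, and they meet at most
$|T|/D_K$ of the $K$-fibres of $T$. While the current set has, for some $K$, a
nonempty $K$-fibre with fewer than $2D_K/\lambda$ cells, delete that fibre. In
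total at most $2^{d+1}|T|/\lambda=|T|/(2\ell^{2^d})$ cells are deleted. The
remaining set $U$ therefore has at least
$|T|/(2\ell^{2^d})\ge\sigma/\lambda$ cells. Its $H$-fibres have at most $2D_H$
cells, and its $K$-fibres have at least $2D_K/\lambda$ cells. So an $H$-fibre
contains at most $\lambda D_H/D_K=\lambda N_K/N_H$ of the $K$-fibres.
\end{proof}

We shall color the values of index $i$ at random with $b_i$ colors, in each of
two cores, and pair cells whose colors agree. Write $b(K):=\prod_{i\in K}b_i$.
The quantity $N_KN_{K+i}/b(K)$ then has two roles. If it is small for some $K$,
few values of index $i$ occur in the pairs, and a few colors can tell them
apart. If it is large for every $K$, the pairs rarely share a value of index
$i$, and that index needs no colors. The next lemma puts every index into one
of these cases.

\begin{lem}[Choice of the numbers of colors]\label{lem:palette}
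There are $J\subseteq[d]$ and positive integers $b_i$, $i\in J$, such that:
\begin{itemize}
\item[(a)] $b(J)\le\Gamma t^d$;
\item[(b)] $N_KN_{K+i}>t\,b(K)$ for all $i\notin J$ and $K\subseteq J$;
\item[(c)] for each $i\in J$ there is $K\subseteq J\setminus\{i\}$ with
\[
 \frac{N_KN_{K+i}}{b(K)\,b_i}\cdot\frac{b(H)}{N_H^2}\le\frac2\Lambda
 \qquad\text{for all }H\subseteq K.
\]
\end{itemize}
\end{lem}

\begin{proof}
Start with $J=\emptyset$. At step $k=1,2,\dots$, look for $i\notin J$ with
\[
 w_i:=\min_{K\subseteq J}\frac{N_KN_{K+i}}{b(K)}\le t.
\]
If there is none, stop; then (b) holds. Otherwise choose one, record $w_i$, set
$b_i:=\lceil\Lambda^kw_i\rceil$, and add $i$ to $J$. We claim that after $k$
steps
\begin{equation}\label{eq:inv}
 b(H)\le2\Lambda^kN_H^2\qquad\text{for all }H\subseteq J.
\end{equation}
This is clear for $k=0$. If it holds after $k-1$ steps, then
$w_i\ge1/(2\Lambda^{k-1})$. Hence $\Lambda^kw_i\ge1$ and
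$b_i\le2\Lambda^kw_i$. For $H$ contained in the previous set $J$, the
definition of $w_i$ gives
\[
 b(H+i)\le2\Lambda^kw_i\,b(H)\le2\Lambda^kN_HN_{H+i}\le2\Lambda^kN_{H+i}^2,
\]
which proves \eqref{eq:inv}. Since $b_i\le2\Lambda^dt$ and $t\ge1$, (a)
follows. For (c), let $i$ be added at step $k$, and let $K$ attain $w_i$ at
that step. The first factor in (c) is $w_i/b_i\le\Lambda^{-k}$. The second is
at most $2\Lambda^{k-1}$, by \eqref{eq:inv} after $k-1$ steps.
\end{proof}

\subsubsection{Probabilistic Construction of a Large Overlap}

\begin{thm}[Equal profiles force a large overlap]\label{thm:overlap}
For every $d\ge1$ there is a constant $c_d$ such that any two nonempty sets
$T,T'\subseteq X$ with at most $s$ cells and the same profile satisfy
\[
 \ov(T,T')\ge(2\ell)^{-c_d}\,|T|^{2/(d+1)}.
\]
\end{thm}

\begin{proof}
Let $U\subseteq T$ and $U'\subseteq T'$ be given by Lemma~\ref{lem:core}, and
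let $J$ and $(b_i)$ be given by Lemma~\ref{lem:palette}.

\textbf{(i) Random selection of pairs.}
For each $i\in J$, choose two maps $\chi_i,\chi'_i:[m_i]\to[b_i]$, with all
values independent and uniform. A pair $(e,e')\in U\times U'$ \emph{agrees at}
$i$ if $\chi_i(e_i)=\chi'_i(e'_i)$. Independently of the colors and of each
other, mark the pairs with probability
\[
 p:=\frac{t\,b(J)}{\Gamma\sigma^2}.
\]
We have $p\le1$ by Lemma~\ref{lem:palette}(a) and $t^{d+1}=\sigma^2$. A pair is
\emph{selected} if it is marked and agrees at every $i\in J$. The expected
number of selected pairs is
\begin{equation}\label{eq:selected}
 \frac{|U|\,|U'|\,p}{b(J)}\ge\frac{t}{\Gamma\lambda^2}.
\end{equation}
A selected pair $(e,e')$ is \emph{spoiled on the left at $i$} if there is
another selected pair $(h,h')$ such that
\[
 \begin{cases}
 h_i=e_i,& i\notin J,\\
 h_i\ne e_i\ \text{and}\ \chi_i(h_i)=\chi_i(e_i),& i\in J.
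 \end{cases}
\]
Being spoiled on the right is defined in the same way with $e'$, $h'$, and
$\chi'_i$.

Fix $(e,e')$ and condition on its selection. The colorings of different indices
remain independent. A pair $(h,h')$ agrees at $j\in J$ with probability $1$ if
$(h_j,h'_j)=(e_j,e'_j)$, and with probability $1/b_j$ otherwise. All
probabilities in (ii) and (iii) are conditional ones.

\textbf{(ii) Indices outside $J$.}
Let $i\notin J$. Classify the pairs $(h,h')\ne(e,e')$ with $h_i=e_i$ by the set
$K:=\{j\in J:(h_j,h'_j)=(e_j,e'_j)\}$. By Lemma~\ref{lem:core}, at most
$(\lambda\sigma/N_{K+i})(\lambda\sigma/N_K)$ pairs belong to a given $K$. Each
is selected with probability $p\,b(K)/b(J)$. By Lemma~\ref{lem:palette}(b), the
probability of being spoiled on the left at $i$ is at most
\[
 \sum_{K\subseteq J}\frac{\lambda^2}{\Gamma}\cdot\frac{t\,b(K)}{N_KN_{K+i}}
 \le\frac{2^d\lambda^2}{\Gamma}\le\frac1{4d}.
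\]

\textbf{(iii) Indices in $J$.}
Let $i\in J$, and take $K$ from Lemma~\ref{lem:palette}(c). If $(h,h')$ spoils
$(e,e')$ on the left at $i$, then its projection
$(y,y'):=(h_{K+i},h'_K)\in U_{K+i}\times U'_K$ agrees at every $j\in K$ and
satisfies $y_i\ne e_i$ and $\chi_i(y_i)=\chi_i(e_i)$. We apply the union bound
to these projections. Classify the pairs $(y,y')$ with $y_i\ne e_i$ by
$H:=\{j\in K:(y_j,y'_j)=(e_j,e'_j)\}$. At most
$(\lambda N_{K+i}/N_H)(\lambda N_K/N_H)$ of them belong to a given $H$. Since
$i\notin K$, each satisfies the color conditions with probability
$b(H)/(b(K)b_i)$. The probability of being spoiled on the left at $i$ is
therefore at most
\[
 \sum_{H\subseteq K}\lambda^2\,\frac{N_KN_{K+i}}{b(K)\,b_i}\cdot
 \frac{b(H)}{N_H^2}\le\frac{2^{d+1}\lambda^2}{\Lambda}=\frac1{4d}.
\]

\textbf{(iv) Construction of the permutations.}
The two sets have the same profile, so the same estimates hold on the right. A
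selected pair is thus spoiled in some way with probability at most $1/2$. By
\eqref{eq:selected}, some outcome has at least $t/(2\Gamma\lambda^2)$ unspoiled
selected pairs.

Let $(e,e')$ and $(h,h')$ be two distinct such pairs. For $i\notin J$ we have
both $e_i\ne h_i$ and $e'_i\ne h'_i$. For $i\in J$,
\[
 e_i=h_i\iff\chi_i(e_i)=\chi_i(h_i)\iff\chi'_i(e'_i)=\chi'_i(h'_i)
 \iff e'_i=h'_i .
\]
In particular $e\ne h$. For every $i$, the assignment $e_i\mapsto e'_i$ is thus
a well-defined injection, and it extends to a permutation $\pi_i$ of $[m_i]$.
Consequently
\[
 |\pi T\cap T'|\ge\frac{t}{2\Gamma\lambda^2}
 \ge\frac{|T|^{2/(d+1)}}{4\Gamma\lambda^2}.
\]
Finally, $4\Gamma\lambda^2\le(2\ell)^{c_d}$ for a constant $c_d$ that depends
only on $d$.
\end{proof}

\begin{cor}[The Erd\H{o}s--Pach--Pyber exponent]\label{cor:EPP}
For every fixed $d\ge2$, we have $\iota_d(M)\ge M^{2/(d+1)}/(\log M)^{O(1)}$ as
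$M\to\infty$.
\end{cor}

\begin{proof}
A random partition of the vertices into $d$ classes shows that some $d$-partite
subhypergraph has at least $M\,d!/d^d$ edges. View its edges as cells, and put
$s:=M$. Choose $r:=\ell^{2^d}+1$ disjoint sets of
$\lfloor M\,d!/(d^dr)\rfloor$ edges each. Two of them, $T$ and $T'$, have the
same profile. If $\pi$ attains $\ov(T,T')$, then $T\cap\pi^{-1}T'$ and
$\pi T\cap T'$ are edge-disjoint and isomorphic. Theorem~\ref{thm:overlap}
bounds their size.
\end{proof}

\subsubsection{Approximation Ratio of {\tt PRS}}

\begin{thm}[Upper bound]\label{thm:upper}
Let $C$ be type-2 $d$-way symmetric. With at most $\ell^{2^d+1}+1$ restricted
solves, {\tt PRS} returns a point with ratio
$16\kappa\ell^2(2\ell)^{c_d}s^\gamma$. Moreover, for every $\alpha\ge1$, solving
on all supports of size $\lceil s/\alpha\rceil$ gives ratio $\kappa\alpha$ with
at most $n^{\lceil s/\alpha\rceil}$ solves.
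\end{thm}

\begin{proof}
\textbf{(i) Reduction to sparse projection.}
If $z=0$, then $0$ is optimal. Otherwise, by sign invariance, we may assume
$z\ge0$. Put $\psi(x):=\langle z,x\rangle-\frac12\|x\|^2$. Smoothness and strong
convexity give
\[
 L\psi(x)\le\Delta(x)\le L\langle z,x\rangle-\tfrac\mu2\|x\|^2
 =\kappa L\,\psi(x/\kappa).
\]
Let $x^*$ maximize $\psi$ on $C\cap C_s$, with value $\psi^*$. Then
$\Delta^*\le\kappa L\psi^*$, so it suffices to approximate $\psi^*$, which we
may assume is positive. Since $C$ is solid, we may take $0\le x^*\le z$. Then
$\psi^*$ is a sum of at most $s$ nonnegative terms
$z_ex^*_e-\frac12(x^*_e)^2$. Keeping the $\lceil s/\alpha\rceil$ largest proves
the second assertion. For the first we use $\psi^*\le\langle z,x^*\rangle$.

\textbf{(ii) Small entries of $z$.}
Suppose the cells with $z_e\le\zeta/s$ contribute at least $\psi^*/2$ to
$\langle z,x^*\rangle$. Then some entry $\theta$ of $x^*$ satisfies
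$\psi^*/(2\zeta)\le\theta\le\zeta$. Since $C$ is solid and $G$ is transitive,
$\theta\one_{\{e^*\}}\in C$. Its $\psi$-value is at least
$\zeta\theta/2\ge\psi^*/4$, which suffices.

\textbf{(iii) Large entries of $z$.}
Otherwise, since $2^\ell>s$, some $A_j$ contributes at least $\psi^*/(2\ell)$.
Put $a:=2^{-j}\zeta$, and let $\theta_1\ge\theta_2\ge\cdots$ be the nonzero
entries of $x^*$ on $A_j$. As $\sum_{k\le s}1/k\le\ell$, we have
$\sum_k\theta_k\le\ell\max_k k\theta_k$. Hence there are $\theta\in(0,a]$ and
$T\subseteq A_j$ with
\[
 1\le|T|\le s,\qquad \theta\one_T\le x^*,\qquad
 a\theta|T|\ge\psi^*/(2\ell^2).
\]
The reservoir contains a set $S\subseteq A_j$ with the profile of $T$. By
Theorem~\ref{thm:overlap}, for some $\pi\in G$ the set $R:=\pi T\cap S$ has at
least $(2\ell)^{-c_d}s^{-\gamma}|T|$ cells. The point $x:=\frac\theta2\one_R$
lies in $C$ and is supported in $S$. Moreover,
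\[
 \psi(x)\ge|R|\Big(\frac{a\theta}4-\frac{\theta^2}8\Big)\ge\frac{a\theta|R|}8
 \ge\frac{\psi^*}{16\ell^2(2\ell)^{c_d}s^\gamma}.\qedhere
\]
\end{proof}

\subsection{Lower Bound Analysis}

In each proof below the instance is random, and we bound the success
probability of a deterministic method. By averaging over the random seed, every
randomized method then obeys the same bound on at least one instance.

\subsubsection{Hiding a Polytope from Restricted Solves}

Let $\omega$ be a random variable with finitely many values, each of positive
probability. Let $P_\omega\subseteq\R^X$ be nonempty polytopes, and let
$0<\eta\le1$. Using Minkowski sums, define
\begin{equation}\label{eq:B}
 B:=\conv\Big(\{0\}\cup\bigcup_{E:\,\Pr(E)\ge\eta}\
 \sum_{\omega\in E}\Pr(\omega\mid E)\,P_\omega\Big),\qquad
 C^\omega:=\conv(B\cup P_\omega).
\end{equation}
These polytopes inherit $G$-invariance, sign invariance, and nonnegativity from
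the $P_\omega$.

\begin{lem}[One solve reveals little]\label{lem:hide}
Let a deterministic method make at most $q$ restricted solves, and let
$x^\circ$ be its output on $B$. With probability at least $1-q\eta$, its output
on $C^\omega$ is also $x^\circ$.
\end{lem}

\begin{proof}
Fix a query $(S,\phi)$. Denote its answers on $B$ and $C^\omega$ by $\bar x$ and
$x^\omega$. They exist because these sets are compact and contain $0$. Let
$E:=\{\omega:x^\omega\ne\bar x\}$. The set
\[
 W:=\{x:I_1(x)\subseteq S,\ (\phi(x),\|x\|)<_{\rm lex}
 (\phi(\bar x),\|\bar x\|)\}
\]
is convex and disjoint from $B$. Since $B\subseteq C^\omega$, it contains
$x^\omega$ for every $\omega\in E$. For such $\omega$ we can therefore write
\[
 x^\omega=(1-a_\omega)w^\omega+a_\omega y^\omega,\qquad
 w^\omega\in B,\quad y^\omega\in P_\omega,\quad 0<a_\omega\le1.
\]
Average these points with weights proportional to $\Pr(\omega)/a_\omega$. The
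result lies in $W$. It is also a convex combination of the points $w^\omega$
and the point $\sum_{\omega\in E}\Pr(\omega\mid E)y^\omega$. If
$\Pr(E)\ge\eta$, it would lie in $B$, which is impossible. So $\Pr(E)<\eta$.

Apply this to the queries made in the run on $B$. With probability at least
$1-q\eta$ all their answers are unchanged on $C^\omega$, and then the two runs
coincide.
\end{proof}

\begin{prop}[From small overlaps to small decrease]\label{prop:hide}
Let $A\subseteq X$, and let $T$ be a random $s$-element subset of $A$, with any
distribution. Let $s'\ge s$, $u\ge1$, and $\delta>0$ satisfy
\[
 \Pr(\ov(T,S)\ge u)\le\delta\qquad\text{for all }S\subseteq A
 \text{ with }|S|\le s'.
\]
Put $f(x):=\frac12\|x-\one_A\|^2$. There are type-2 $d$-way symmetric polytopes
$C^T$ with $\Delta^*\ge s/2$ such that a method with $q$ solves returns
$x\in C^T\cap C_{s'}$ with $\Delta(x)>2u$ with probability at most
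$(q+1)s\delta$.
\end{prop}

\begin{proof}
Let $P_T$ be the convex hull of all sign changes of the vectors
$\one_{\pi T}$, $\pi\in G$. Use \eqref{eq:B} with $\omega=T$ and
$\eta:=\min\{1,s\delta\}$. Then $\Delta^*\ge\Delta(\one_T)=s/2$. For the
probability bound we may assume $\eta=s\delta$.

Let $S\subseteq A$ with $|S|\le s'$. On $P_T$ we have
$\langle\one_S,\cdot\rangle\le\ov(T,S)\le s$. On $B$ we therefore have
$\langle\one_S,\cdot\rangle\le u+s\delta/\eta\le2u$. Take $x^\circ$ from
Lemma~\ref{lem:hide}, and put $S:=A\cap I_1(x^\circ)$. If
$x^\circ\in C^T\cap C_{s'}$, then
\[
 \Delta(x^\circ)\le\langle\one_S,x^\circ\rangle\le\max\{2u,\ov(T,S)\}.
\]
So $x^\circ$ succeeds with probability at most $\delta$, and the method succeeds
with probability at most $q\eta+\delta$.
\end{proof}

\subsubsection{Optimality of the Exponent}

We use the inequalities $s\le v^d$, $s^2/v^d\le v$, and $s/v\ge s^\gamma/2$.

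\begin{thm}[Lower bound]\label{thm:lower}
Let $d\ge2$, let $m_i\ge v$ for all $i$, and let
$1\le\alpha\le s^\gamma/(80d\ell)$. Put $f(x):=\frac12\|x-\one_X\|^2$. For
every randomized method with at most $q$ restricted solves, there is a type-2
$d$-way symmetric polytope on which the method attains ratio $\alpha$ with
probability at most
\[
 (q+1)\,s\,2^{-\lfloor s/(5\alpha)\rfloor}.
\]
In particular, success probability $1/2$ requires $q=2^{\Omega(s/\alpha)}$.
\end{thm}

\begin{proof}
Put $u:=\lfloor s/(5\alpha)\rfloor$. The bound on $\alpha$ gives
$u\ge8dv\ell$. Let $T$ be a uniformly random $s$-element subset of $[v]^d$. For
a fixed $R\subseteq[v]^d$ with $|R|\le s$,
\[
 \Pr(|T\cap R|\ge u)\le\binom su\Big(\frac s{v^d}\Big)^u
 \le\Big(\frac{3v}u\Big)^u\le4^{-u}.
\]
Fix $S\subseteq X$ with $|S|\le s$. The set $\pi^{-1}S\cap[v]^d$ is determined
by recording, for each $i\in[d]$ and $a\in[v]$, either the value
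$\pi_i(a)\in S_{\{i\}}$ or the fact that $\pi_i(a)\notin S_{\{i\}}$. As $\pi$
varies, at most $(s+1)^{dv}\le2^{dv\ell}\le2^u$ sets arise. Hence
$\Pr(\ov(T,S)\ge u)\le2^{-u}$.

Apply Proposition~\ref{prop:hide} with $A=X$, $s'=s$, and $\delta=2^{-u}$. A
point with ratio $\alpha$ has $\Delta(x)\ge s/(2\alpha)>2u$, which proves the
probability bound. The last assertion follows from $2s\le2^{u/2}$.
\end{proof}

\begin{rem}[Support-hitting probability]
The analysis in \cite{KSB} assumes that a useful super support is sampled with
probability at least $c_0$. For sparse projection, call a support of size at
most $s$ useful if its restricted solution has ratio $\alpha$. At the ratio of
Theorem~\ref{thm:upper}, uniform sampling from $\mathcal R$ gives
$c_0\ge1/(\ell^{2^d+1}+1)$. In the range of Theorem~\ref{thm:lower}, every
sampling rule that does not consult $C$ has $c_0\le2^{-\Omega(s/\alpha)}$ on
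some instance.
\end{rem}

\subsubsection{Relaxed Sparsity}

A method may now return $s'\ge s$ nonzeros, while $\Delta^*$ still refers to
sparsity $s$.

\begin{thm}[Relaxation does not improve the exponent]\label{thm:relax}
For every $d\ge2$ there is a constant $c'_d$ with the following property. Let
$s'\ge s\ge8$, and let $m_i\ge2vs'$ for all $i$. There is $A\subseteq X$ such
that, for $f(x):=\frac12\|x-\one_A\|^2$ and every randomized method with at
most $q$ restricted solves, some type-2 $d$-way symmetric polytope $C$ makes
the output $x$ satisfy
\[
 \Pr\Big(x\in C\cap C_{s'}\ \text{and}\
 \Delta(x)\ge\frac{c'_d\log s'}{s^\gamma}\,\Delta^*\Big)
 \le(q+1)\,d\,s\,2^{-\lfloor s^{1/d}\rfloor}.
\]
\end{thm}

\begin{proof}
Put $m:=2vs'$, $k:=\lfloor s^{1/d}\rfloor\le v$, and
$r:=\lceil24dv\log(m+1)\rceil$. A \emph{$j$-box} is a product of $d$ subsets of
$[m]$, each of size $j$.

\textbf{(i) Choice of the objective.}
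We claim that some $A\subseteq[m]^d$ has the following properties.
\begin{itemize}
\item[(A1)] At least half of all $v$-boxes contain at least $s$ cells of $A$.
\item[(A2)] Every $k$-box contains fewer than $r$ cells of $A$.
\item[(A3)] For every $v$-box $V$ and every $\pi\in G$, fewer than $3r$ cells
 $e\in A\cap V$ satisfy $\pi e\in A\setminus\{e\}$.
\end{itemize}
Include each cell of $[m]^d$ independently with probability
$\rho:=2s/v^d\le2s^{-\gamma}\le1$. By Chebyshev's inequality, a given $v$-box
contains fewer than $s$ cells of $A$ with probability at most $2/s$. By
Markov's inequality, (A1) fails with probability at most $4/s\le1/2$.

A binomial variable with mean at most $4v$ is at least $r$ with probability at
most $(12v/r)^r\le2^{-r}$. The count in (A2) has mean $\rho k^d\le2v$, and there
are at most $m^{dv}$ boxes to consider.

For (A3), fix $V$ and $\pi$, and consider the cells $e\in V$ with
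$\pi e\in[m]^d\setminus\{e\}$. The pair $\{e,\pi e\}$ meets the pairs of at most
two other such cells. These cells can thus be split into three classes, within
each of which the pairs are disjoint. In each class, the number of pairs
contained in $A$ is binomial with mean at most $\rho^2v^d\le4v$. Values of
$\pi_i$ outside $[m]$ need not be distinguished, so at most $(m+1)^{2dv}$
choices of $V$ and $\pi$ matter. Altogether, (A2) or (A3) fails with
probability at most $4(m+1)^{2dv}2^{-r}<1/2$. This proves the claim, and we fix
such an $A$.

\textbf{(ii) The hidden support.}
Choose $V=V_1\times\dots\times V_d$ uniformly among the $v$-boxes with
$|A\cap V|\ge s$. Let $T$ consist of the lexicographically first $s$ cells of
$A\cap V$. Fix $S\subseteq A$ with $|S|\le s'$. For a uniformly random $v$-box,
\[
 \Pr(|V_i\cap S_{\{i\}}|>k)\le\binom v{k+1}\Big(\frac{s'}m\Big)^{k+1}
 \le2^{-k-1}.
\]
By (A1), our conditioning at most doubles this probability. So, with
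probability at least $1-d2^{-k}$, the set $T\cap S$ lies in a $k$-box, and then
$|T\cap S|<r$ by (A2). A cell $e\in T$ with $\pi e\in S$ is either fixed by
$\pi$, and so lies in $T\cap S$, or is counted in (A3). Therefore
\[
 \Pr(\ov(T,S)\ge4r)\le d2^{-k}.
\]

\textbf{(iii) Conclusion.}
Apply Proposition~\ref{prop:hide} with $u=4r$ and $\delta=d2^{-k}$. Since
$\Delta^*\ge s/2$ and $r=O(s^{1-\gamma}\log s')$, a suitable $c'_d$ gives
$2u<c'_ds^{-\gamma}(\log s')\Delta^*$.
\end{proof}

\subsubsection{Nonnegative Sets}

Theorem~\ref{thm:upper} uses solidity to discard the unmatched part of a
support. Nonnegative sets need not be solid, and no analogous bound holds for
them.

\begin{thm}[No finite ratio on nonnegative sets]\label{thm:nonneg}
Let $d\ge2$, let $s$ be sufficiently large in terms of $d$, and let $m_i\ge v$
for all $i$. Put $f(x):=\frac12\|x-\one_X\|^2$. For every randomized method
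with at most $q$ restricted solves, there is a nonnegative $d$-way symmetric
polytope $C\ni0$ with $\Delta^*\ge s/2$ on which the method returns a nonzero
point of $C\cap C_s$ with probability at most $(2q+1)2^{-s}$.
\end{thm}

\begin{proof}
Let $T_1,\dots,T_N$ represent the $G$-equivalence classes of $s$-element
subsets of $[v]^d$. Each class contains at most $(v!)^d$ subsets of $[v]^d$.
Since $v=O(s^{2/3})$, for large $s$ we have
\[
 N\ge(v^d/s)^s\,v^{-dv}\ge s^{s/3}v^{-dv}\ge2^s.
\]
Use \eqref{eq:B} with $\omega$ uniform on $[N]$, $\eta:=2/N$, and
$P_\omega:=\conv\{\one_{\pi T_\omega}:\pi\in G\}$. Again
$\Delta^*\ge\Delta(\one_{T_\omega})=s/2$.

The support of each average in \eqref{eq:B} contains two inequivalent
$s$-element sets, so it has more than $s$ cells. By nonnegativity, every
nonzero point of $C^\omega\cap C_s$ is a multiple of a point of $P_\omega$, and
its support is equivalent to $T_\omega$. A fixed output therefore succeeds for
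at most one $\omega$. Lemma~\ref{lem:hide} bounds the success probability by
$(2q+1)/N$.
\end{proof}

\section{Summary and Conclusion}

We determined how far the sparse projection behind ZCW methods extends from
vectors to arrays of fixed order $d$. On type-2 $d$-way symmetric sets with
sides at least $s^{2/(d+1)}$, the best ratio attainable with polynomially many
(in $s$) restricted solves is $s^{(d-1)/(d+1)}$ up to logarithmic factors. The
exact rule of Beck and Hallak corresponds to $d=1$. For $d\ge2$, the required
number of solves jumps from polylogarithmic to at least
$2^{\Omega(s^{2/(d+1)})}$ within a polylogarithmic window around this ratio.
The lower bounds apply to any combination of reservoirs, subspace searches,
restarts, and support injections that accesses $C$ through restricted solves.

Two questions remain open. We have not determined the exact power of the
logarithm. We also do not know whether the ratio of {\tt PRS} can be attained
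when the computation between solves must take polynomial time.

\begin{thebibliography}{99}

\bibitem{BH} A. Beck and N. Hallak, On the minimization over sparse symmetric
sets: projections, optimality conditions, and algorithms, \emph{Math. Oper.
Res.} 41 (2016), 196--223.

\bibitem{ER} A. Eberhard and V. Roshchina, Orbital geometry in optimisation,
arXiv:1410.7940 (2014).

\bibitem{EPP} P. Erd\H{o}s, J. Pach, and L. Pyber, Isomorphic subgraphs in a
graph, in \emph{Combinatorics (Eger, 1987)}, Colloq. Math. Soc. J\'anos Bolyai
52, North-Holland, 1988.

\bibitem{GR} R. Gould and V. R\"odl, On isomorphic subgraphs, \emph{Discrete
Math.} 118 (1993).

\bibitem{HIS} C. Hegde, P. Indyk, and L. Schmidt, Approximation algorithms for
model-based compressive sensing, \emph{IEEE Trans. Inform. Theory} 61 (2015).

\bibitem{HKR} P. Horn, V. Koubek, and V. R\"odl, Isomorphic edge disjoint
subgraphs of hypergraphs, \emph{Random Structures Algorithms} 48 (2016).

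\bibitem{KSB} M. Kimiaei, S. Shabani, and M. Breu\ss, Reservoir
zero-coordinatewise projected subspace search for minimization over sparse
symmetric sets in machine learning, arXiv:2606.28124 (2026).

\bibitem{LLS} C. Lee, P.-S. Loh, and B. Sudakov, Self-similarity of graphs,
\emph{SIAM J. Discrete Math.} 27 (2013).

\bibitem{LMW} H. Lin, V. Mirrokni, and D. P. Woodruff, The condition-number
barrier in sparse least squares, arXiv:2608.02588 (2026).

\bibitem{Lu} Z. Lu, Optimization over sparse symmetric sets via a nonmonotone
projected gradient method, arXiv:1509.08581 (2015).

\bibitem{MSV} V. Mirrokni, M. Schapira, and J. Vondr\'ak, Tight
information-theoretic lower bounds for welfare maximization in combinatorial
auctions, in \emph{Proc. 9th ACM Conference on Electronic Commerce}, 2008.

\bibitem{VYG} W. de Vazelhes, X.-T. Yuan, and B. Gu, Optimization over sparse
support-preserving sets: two-step projection with global optimality guarantees,
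arXiv:2506.08558 (2025).

\end{thebibliography}

\end{document}
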